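# LATENT DIMENSIONS OF A NOISY UNION OF MANIFOLDS: IDENTIFIABILITY AND RECOVERY VIA DIFFUSION SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local dimension estimators are designed for data whose dimension varies from point to point. We study data lying within distance $\xi_0$ of $k$ closed manifolds of reach at least $\tau_0$, which may cross, touch, or run side by side. Two questions arise: **(Q1)** How much noise can be added before the latent dimensions become ambiguous, and **(Q2)** which diffusion scales recover them?

For (Q1), we prove that the observed law determines the largest latent dimension when $\xi_0\le\tau_0/(4k)$, and need not when $\xi_0>\tau_0/(2k)$. These thresholds do not depend on the dimensions. When $\xi_0\le\tau_0/(12k)$, the law also locates the part of dimension at least $q$, for every $q$, to within $6kξ_0$.

For (Q2), we show that no prescribed scale suffices. The denoising loss, averaged over a window of scales whose endpoints have ratio of order $k$, does recover the dimension of the manifold that generated a random observation. This holds for a learned denoiser with small constant excess loss, provided the latent laws are regular and $\xi_0$ is below $\tau_0/k$ by a factor polynomial in a regularity parameter. For estimators that see one query point and a denoiser accurate on a prescribed window, a ratio of order $k$ is necessary.

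## 1 INTRODUCTION

Image data appear to lie near a union of manifolds of different dimensions [7], and diffusion-based estimators accordingly assign a dimension to each point [12, 18, 20, 25]. A recent paper [1] asks when such a number is meaningful under noise. For a single manifold with bounded normal noise, it proves that the dimension is identifiable when $2\xi_0<\tau_0$. It also shows that local Hessian spectral dimension (LHSD) recovers the dimension at scales $\xi_0\ll\sigma\ll\tau_0$. Mixed-dimensional supports are left open there and in [19].

Neither argument extends to unions. The identifiability proof uses nearest-point projection, whereas intersecting manifolds generally have reach zero. There is also a new obstruction, because a bundle of nearby curves can imitate a surface. Earlier guarantees avoid this obstruction by assuming separation [14], transversality and vanishing noise [16], or noiseless samples [2]. We keep the noise fixed and assume nothing about how the manifolds are arranged.

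We ask:

- **(Q1)** Up to what noise level does the observed law determine the latent dimensions of a union of $k$ manifolds?
- **(Q2)** Which diffusion scales are needed to recover the dimension of an individual observation?

The results are the following.

- **Identifiability.** The noise threshold for the largest dimension lies between $\tau_0/(4k)$ and $\tau_0/(2k)$. It tends to $\tau_0/(2k)$ as the allowed curvature tends to zero (Theorems 2.1 and 2.2). The proof treats the question as a curved form of Tarski's plank problem.
- **A second threshold.** Up to noise of order $\tau_0/\sqrt k$, the largest dimension is determined to within $\log_2(2k)$. Beyond that order, the ambiguity can grow without bound with the ambient dimension (Theorem 2.3).
- **Failure of narrow windows.** On a prescribed window of small scales with endpoint ratio $o(k)$, exact-score LHSD can be wrong at most observations, even without noise. With approximate scores, every pointwise estimator can fail (Proposition 4.1 and Theorem 4.1).
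- **Recovery from wide windows.** For $H$-regular latent laws (Definition 2.2), a window of ratio $O(k/\eta^2)$ recovers the dimension of an observation with probability $1-\eta$. The result allows noise up to order $\eta^2\tau_0/(kH^{5/2})$ and excess denoising loss up to order $\eta^2$. It needs no control of the score Jacobian, and no bound involves the ambient dimension (Theorem 4.2).

Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 MULTI-SHEET NOISE MODEL AND LATENT DIMENSIONS

### 2.1 MULTI-SHEET NOISE MODEL

Fix $D\ge2$, $k\ge1$, $\xi_0\ge0$, $\tau_0>0$, and $0<\kappa\le1/\tau_0$. A *sheet* is a compact, connected, boundaryless $C^3$ submanifold of $\mathbb R^D$, of dimension between $1$ and $D-1$, with reach at least $\tau_0$ and second fundamental form bounded by $\kappa$. For $\kappa=1/\tau_0$, the curvature bound follows from the reach bound.

**Definition 2.1** (Representation). *A $k$-sheet representation of a law $Q$ consists of at most $k$ sheets $\mathcal M_j$, of dimensions $d_j$, and random variables $(J,X,\xi)$ such that*

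$$Y=X+\xi\sim Q,\qquad \|\xi\|\le\xi_0\ \text{a.s.},\qquad w_j:=\mathbb P(J=j)>0,$$

*and $\mu_j:=\mathcal L(X\mid J=j)$ has support $\mathcal M_j$. Its top dimension and its dimension filtration are*

$$d_{\max}:=\max_jd_j,\qquad \mathcal S_q:=\bigcup_{d_j\ge q}\mathcal M_j .$$

The noise may point in any direction and depend arbitrarily on $(J,X)$. The tubular model of [1] is contained in the case $k=1$. The next condition is needed only for (Q2).

**Definition 2.2** (Regularity). *For $H\ge2$, a representation is $H$-regular if, for every $j$, we have $d_j\le H$, the law $\mu_j$ has a volume density $f_j$, and*

$$|\log f_j(x)-\log f_j(x')|\le H\|x-x'\|/\tau_0,\qquad \mu_j(\mathbb B(x,s))\ge(s/\tau_0)^H$$

*for all $x,x'\in\mathcal M_j$ and $0<s\le\tau_0/2$.*

Regularity constrains each sheet separately and places no restriction on the weights $w_j$.

### 2.2 IDENTIFIABILITY

If two representations give the same law, each sheet of the first is covered by tubes of radius $2\xi_0$ around the sheets of the second. To each tube we attach a bounded function that is strongly convex across the tube and only mildly concave in any direction. We then maximize the sum of these functions on the covered sheet. If that sheet has larger dimension than the others, one of its tangent directions at the maximizer crosses a tube. For thin tubes, the convexity in that direction contradicts maximality.

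**Theorem 2.1** (Identifiability). *Let $\rho:=2\xi_0/\tau_0<1$.*

*(a) If*
$$k\rho\,\bigl[1+\kappa\tau_0(1-\rho)\bigr]<1, \tag{1}$$
*then all $k$-sheet representations of a law have the same top dimension. In particular, this holds when $\xi_0\le\tau_0/(4k)$.*

*(b) If $\xi_0\le\tau_0/(12k)$, any two $k$-sheet representations of a law satisfy*
$$d_{\mathrm H}(\mathcal S_q,\mathcal S'_q)\le6k\xi_0\qquad\text{for every }q\le d_{\max}.$$

For $k=1$, condition (1) reduces to $2\xi_0<\tau_0$, the sharp condition of [1].

**Theorem 2.2** (Nonidentifiable construction). *Let $d\ge1$, $D\ge d+4$, and $\xi_0>\tau_0/(2k)$. For every $\kappa\in(0,1/\tau_0]$, some law has one representation by a single sheet of dimension $d+1$ and another by $k$ sheets of dimension $d$. All latent laws are uniform. If $k\ge2$ and $\xi_0>\tau_0/k$, the noise can be taken normal to the sheets.*

The uniform threshold therefore lies between $\tau_0/[2k(1+\kappa\tau_0)]$ and $\tau_0/(2k)$. The proofs are in Appendices C.1–C.3.

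### 2.3 BEYOND THE IDENTIFIABILITY THRESHOLD

Theorem 2.2 confuses two consecutive dimensions. Confusing distant dimensions takes much more noise.

**Theorem 2.3** (Threshold for bounded ambiguity).

*(a) Let $m\ge1$ be an integer. If $\xi_0<\tau_0(2k)^{-1/2-1/m}/480$, the top dimensions of two $k$-sheet representations of a law differ by less than $m$. In particular, they differ by less than $\log_2(2k)$ when $\xi_0\le\tau_0/(1400\sqrt k)$.*

*(b) Let $k\ge3$, $\kappa=1/\tau_0$, and $\xi_0\ge\tau_0\sqrt{2/k}$. For every $m\ge1$ and $D\ge km$, some law has two $k$-sheet representations whose top dimensions differ by $m$.*

The proof is in Appendix C.4.

## 3 WINDOWED DENOISING DIMENSION: CONSTRUCTION AND ESTIMATION

### 3.1 THE DENOISING LOSS OVER A WINDOW

Let $G\sim\mathcal N(0,I_D)$ be independent of $(J,X,\xi)$, and let $q_\sigma$ be the density of $W_\sigma=Y+\sigma G$. The optimal denoiser is

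$$m_\sigma(w):=\mathbb E[Y\mid W_\sigma=w]=w+\sigma^2\nabla\log q_\sigma(w).$$

Fix a window $[\sigma_-,\sigma_+]$ and put $L:=\log(\sigma_+/\sigma_-)>0$. A learned denoiser is any jointly measurable map $(\sigma,w)\mapsto\widehat m_\sigma(w)$. Its excess denoising loss on the window is

$$\mathcal E(\widehat m):=\int_{\sigma_-}^{\sigma_+}\frac{\mathbb E\|\widehat m_\sigma(W_\sigma)-m_\sigma(W_\sigma)\|^2}{\sigma^2}\,\frac{d\sigma}{\sigma}.$$

The population statistic at a query $y$ is

$$I(y):=\int_{\sigma_-}^{\sigma_+}\frac{\mathbb E\|m_\sigma(y+\sigma G)-y\|^2}{\sigma^2}\,\frac{d\sigma}{\sigma}.$$

It telescopes. With $K_Q(y,\sigma):=D_{\mathrm{KL}}(\mathcal N(y,\sigma^2I_D)\,\|\,q_\sigma)$, the mismatched-estimation identity [22, 13] states that, for compactly supported $Q$,

$$I(y)=K_Q(y,\sigma_-)-K_Q(y,\sigma_+). \tag{2}$$

**Definition 3.1** (Windowed denoising dimension). *Draw $n$ independent pairs $(\sigma_i,G_i)$, with $\log\sigma_i$ uniform on $[\log\sigma_-,\log\sigma_+]$ and $G_i$ an independent standard Gaussian. Set*

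$$\bar\ell_n(y):=\frac1n\sum_{i=1}^n\frac{\|\widehat m_{\sigma_i}(y+\sigma_iG_i)-y\|^2}{\sigma_i^2},\qquad \widehat d(y):=\operatorname{round}\Bigl(\bar\ell_n(y)-\frac{\log k}{2L}\Bigr).$$

At a single scale, the loss $\bar\ell_n$ is the estimator of Yeats et al. [25].

### 3.2 ESTIMATION WITH A LEARNED DENOISER

Throughout, $c$ and $C$ denote positive absolute constants.

**Proposition 3.1** (Estimation error). *Let $Q$ have an $H$-regular $k$-sheet representation. Suppose $\xi_0\le\sigma_-$, $k\sigma_-\le\sigma_+\le\tau_0/3$, and $\mathcal E:=\mathcal E(\widehat m)\le1$. Then*

$$\mathbb E\bigl|L\bar\ell_n(Y)-I(Y)\bigr|\le3\mathcal E+\sqrt{2\mathcal E}+Cn^{-1/4}H\log^2(\tau_0/\sigma_-).$$

The learning error is not multiplied by any dimension, although $I(Y)$ itself grows with the dimension. The proof, in Appendix D, obtains this from a martingale cancellation.

## 4 SCALE-DEPENDENT RECOVERY OF LATENT DIMENSIONS

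### 4.1 ON NARROW WINDOWS

For one manifold, a single intermediate scale serves the whole model class [1]. For unions, the sheets can be spaced so as to defeat any scale chosen in advance. Recall that LHSD is

$$T_\sigma(y)=\operatorname{tr}\bar\phi\bigl(-\sigma^2\nabla^2\log q_\sigma(y)\bigr),$$

where the filter $\bar\phi$ is continuous, $\bar\phi(0)=1$, and $\bar\phi(1)=0$. In this subsection $\kappa=1/\tau_0$.

**Proposition 4.1** (Failure of LHSD with exact scores). *Fix $d\ge1$ and $D\ge d+3$. Consider a sequence of values of $k$ and of windows with $\sigma_+/\tau_0\to0$ and $\sigma_+/(k\sigma_-)\to0$. There are noiseless $k$-sheet laws, with all sheets of dimension $d$, such that*

$$\sup_{\sigma\in[\sigma_-,\sigma_+]}|T_\sigma(Y)-(d+1)|\longrightarrow0\quad\text{in probability}.$$

With approximate scores, the obstruction applies to every method. Call an estimator *pointwise* if it is a possibly randomized function of one query $y$ and the entire map $\widehat m$.

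**Theorem 4.1** (A wide window is necessary). *Let $d\ge1$, $D\ge d+3$, and $\varepsilon\in(0,1)$. Suppose $\sigma_+\le\tau_0$ and*

$$\sigma_+/\sigma_-\le c\,\varepsilon^{3/2}k .$$

*For every pointwise estimator, there are a noiseless $3(d+3)$-regular $k$-sheet representation and a denoiser with $\mathcal E(\widehat m)\le\varepsilon$ for which the estimate at $Y$ differs from $d_J$ with probability at least $1/2$.*

Both results are proved in Appendix E.3.

### 4.2 ON WIDE WINDOWS

The other sheets can distort the loss at any given scale, but their total effect over all scales is limited. Under the scale conditions below, Lemmas E.1 and E.2 show that

$$d_JL-O(\log(2/\eta))\ \le\ I(Y)\ \le\ d_JL+\log k+O(\log(2/\eta))$$

with probability $1-\eta$, however the sheets are arranged. These intervals become disjoint for consecutive dimensions once $L$ exceeds $\log k+O(\log(2/\eta))$.

**Theorem 4.2** (Recovery on a wide window). *Let $\eta\in(0,1)$, and fix an $H$-regular $k$-sheet representation. Suppose*

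$$\sigma_-\ge\sqrt H\,\xi_0,\qquad \sigma_+\le\frac{c\tau_0}{H^2},\qquad \frac{\sigma_+}{\sigma_-}\ge\frac{Ck}{\eta^2}.$$

*If $\mathcal E(\widehat m)\le c\eta^2$ and $n\ge\bigl(CH\log^2(\tau_0/\sigma_-)/\eta\bigr)^4$, then*

$$\mathbb P\{\widehat d(Y)\ne d_J\}\le\eta .$$

The proof is in Appendices E.1–E.2. An admissible window exists whenever $\xi_0\le c\eta^2\tau_0/(kH^{5/2})$.

For fixed $\eta$ and fixed, sufficiently large $H$, both appearances of $k$ have optimal order. Theorem 4.1 shows this for the window ratio. Theorem 2.2 shows it for the noise level, because its construction is $O(d)$-regular at $\xi_0=\tau_0/k$ (Appendix C.3).

With the exact denoiser, the distribution of $\widehat d(y)$ depends on the representation only through $Q$. Under the conditions of Theorem 4.2, one rule therefore predicts $d_J$ for all $H$-regular representations of $Q$ at once. In this sense, the dimension of an individual observation is identifiable.

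## 5 DISCUSSION

The number of sheets governs both questions. It reduces the tolerable noise from order $\tau_0$ to order $\tau_0/k$, and it replaces a single diffusion scale by a window of ratio proportional to $k$. A flat stretch of a dimension-versus-scale curve can therefore report the wrong integer, even for exact scores and noiseless data.

### 5.1 LIMITATIONS AND FUTURE WORK

For $k\ge2$ and $\kappa=1/\tau_0$, a factor of less than two separates Theorems 2.1 and 2.2. We conjecture that $\tau_0/(2k)$ is the exact threshold, but have not proved it. We do not know whether the logarithm in Theorem 2.3(a) is necessary.

Theorem 4.2 assumes known bounds on $k$, $H$, $\xi_0$, and $\tau_0$, and its powers of $H$ and $\eta$ are not optimized. It takes a denoiser with small excess loss as given and does not analyze training. Sheets with boundary and unbounded noise are not treated, and we report no experiments.

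## APPENDIX

## A RELATED WORK

**Unions of manifolds.** Aamari and Berenfeld [2] recover layers and dimensions under arbitrary intersections, from samples lying on the layers. Martinez et al. [16] prove consistency of a score-based estimator at regular points of transversal unions, allowing Gaussian noise that vanishes. Leung et al. [14] justify small-scale limits on separated unions.

**Denoising loss and dimension.** The small-noise relation between denoising error and dimension appears in Wu and Verdú [24]. Yeats et al. [25] use the loss at one scale as a local estimator. By (2), our statistic is also a relative of the likelihood slope in LIDL [20]. The martingale used in Appendix D comes from pointwise information–estimation identities [21].

**Plank theorems.** Bang [5] proved that planks covering a ball have total width at least its diameter. Later versions treat spherical zones [10], nonconvex multi-planks [3], and polynomial zero sets [9]. Our proof follows Bang's idea of finding an uncovered point by maximizing a function with one term per plank. The scale $k^{-1/2}$ also occurs in Ball's complex plank theorem [4]. Kadets [11] studies economical coverings by cylinders of higher codimension, the phenomenon behind Theorem 2.3(b).

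**Relation to the present work.** The closest work is [1]. From it we take the definition of latent dimension through all admissible representations, the support-proximity step, and the division into two questions. The new ingredients are a covering inequality for closed manifolds in arbitrary codimension and a bound on the total interference between sheets across scales.

## B NOTATION AND GEOMETRIC PRELIMINARIES

By scaling, all proofs take $\tau_0=1$. Balls $\mathbb B(x,r)$ are closed, and $A^\delta$ is the closed $\delta$-neighborhood of $A$. For a sheet $\mathcal M$ and $z\in\mathcal M$, let $P_z$ and $P_z^\perp$ be the tangent and normal projectors. We use four standard facts.

**(G1)** A compact $C^2$ submanifold has reach at least $1$ if and only if $\|P_z^\perp(z'-z)\|\le\|z'-z\|^2/2$ for all its points $z,z'$ [8, Theorem 4.18].

**(G2)** On a sheet, $\|P_z-P_{z'}\|_{\mathrm{op}}\le\|z-z'\|$ [6].

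**(G3)** Let $x\in\mathcal M$, $R\le1/4$, and $U=\mathcal M\cap\mathbb B(x,R)$. By (G1) and (G2),
$$\|P_x^\perp(z-z')\|\le2R\|z-z'\|\qquad(z,z'\in U).$$
Hence $z\mapsto P_x(z-x)$ is injective on $U$, with a $2$-Lipschitz inverse. By (G2), its differential has singular values in $[\sqrt{1-R^2},1]$. Its image contains the tangent ball of radius $R/2$ [17, Lemma 5.3].

**(G4)** Let $t=\operatorname{dist}(\cdot,\mathcal M)$. On $\{t<1\}$, the nearest-point projection $\pi$ is $C^1$, and
$$\nabla(t^2/2)=x-\pi(x),\qquad D\pi(x)=(I-S_{x-\pi(x)})^{-1}P_{\pi(x)},$$
where the shape operator satisfies $\|S_\nu\|_{\mathrm{op}}\le\|\nu\|$. Thus $\nabla^2(t^2/2)$ is the identity on the normal space at $\pi(x)$. On the tangent space, its eigenvalues are at least $-t/(1-t)$.

## C STRUCTURAL IDENTIFIABILITY

### C.1 A COVERING INEQUALITY

**Lemma C.1** (Tube potential). *Let $\mathcal N$ be a sheet and $0\le\delta<a<1$. There is $\psi\in C^2(\mathbb R^D)$ such that:*

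1. *$\|\nabla\psi\|\le a(1-a)$ and $\nabla^2\psi\succeq-aI_D$ everywhere;*
2. *$\nabla^2\psi(x)[v,v]=1-a$ whenever $x\in\mathcal N^\delta$ and $v$ is a unit normal to $\mathcal N$ at $\pi(x)$.*

*Proof.* Mollify the function
$$t\longmapsto\min\{(1-a)t,\ a(1-2\epsilon-t)_+\}$$
with a symmetric kernel supported in $[-\epsilon,\epsilon]$. For small $\epsilon$, the resulting smooth function $g$ equals $(1-a)t$ near $[0,\delta]$ and vanishes near $[1,\infty)$. On $[0,1]$ it satisfies
$$0\le g(t)\le\min\{(1-a)t,\ a(1-t)\}\le a(1-a),\qquad g'(t)\ge-a.$$

Put $t(x)=\operatorname{dist}(x,\mathcal N)$ and $\psi(x)=\int_0^{t(x)}g$. Near $\mathcal N^\delta$ we have $\psi=(1-a)t^2/2$, and near $\{t\ge1\}$ the function $\psi$ is constant. So $\psi$ is $C^2$, its gradient has norm $g(t)$, and (G4) gives item 2.

For $0<t<1$, we have $\nabla^2\psi=g'\,\nabla t\nabla t^\top+g\,\nabla^2t$. By (G4), its eigenvalues are:

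- $g'(t)\ge-a$ along $\nabla t$;
- $g(t)/t\ge0$ on the rest of the normal space;
- at least $-g(t)/(1-t)\ge-a$ on the tangent space.

Where $t=0$ or $t\ge1$, the Hessian is positive semidefinite. This proves item 1. □

**Proposition C.1** (Covering a sheet by tubes). *Let $\mathcal M$ be a sheet, let $\mathcal N_1,\dots,\mathcal N_k$ be sheets of smaller dimension, and let $0\le\delta<1$.*

*(a) If $\mathcal M\subset\bigcup_j\mathcal N_j^\delta$, then $k\delta[1+\kappa(1-\delta)]\ge1$.*

*(b) If $\mathcal M\cap\mathbb B(x_0,r)\subset\bigcup_j\mathcal N_j^\delta$ for some $x_0\in\mathcal M$ and $0<r\le1$, then $k\delta(3+1/r)\ge1$.*

*Proof.* Fix $a\in(\delta,1)$. Let $\psi_j$ be the potential of $\mathcal N_j$, and put $\Phi=\sum_j\psi_j$. Then $\|\nabla\Phi\|\le ka(1-a)$.

**Step 1: A direction of convexity.** Suppose $x\in\mathcal M\cap\mathcal N_i^\delta$. The tangent space $T_x\mathcal M$ and the normal space of $\mathcal N_i$ at the projection of $x$ have dimensions summing to more than $D$. They therefore share a unit vector $v$.

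Let $\gamma$ be the geodesic of $\mathcal M$ with $\gamma(0)=x$ and $\gamma'(0)=v$. Its acceleration is normal to $\mathcal M$ and has norm at most $\kappa$. Lemma C.1 gives
$$(\Phi\circ\gamma)''(0)\ge(1-a)-(k-1)a-\kappa ka(1-a)=1-ka[1+\kappa(1-a)]. \tag{3}$$

**Step 2: The global bound.** Take $x$ maximizing $\Phi$ on $\mathcal M$. The left side of (3) is then nonpositive. Letting $a\downarrow\delta$ proves (a).

**Step 3: The local bound.** Put $\lambda=ka/(r\sqrt{1-r^2/4})$, and let $x$ maximize
$$F=\Phi-\tfrac\lambda2\|\cdot-x_0\|^2\quad\text{on }\mathcal M\cap\mathbb B(x_0,r).$$
If $\|x-x_0\|=r$, then (G1) gives $\lambda\|P_x(x-x_0)\|\ge ka>\|\nabla\Phi\|$. Moving along $\mathcal M$ in the direction $-P_x(x-x_0)$ would enter the ball and increase $F$. So $x$ lies in the open ball.

For the geodesic of Step 1, (G1) gives $\langle x-x_0,\gamma''(0)\rangle\le r^2/2$. Since $\kappa\le1$,
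$$0\ge(F\circ\gamma)''(0)\ge1-2ka-\lambda(1+r^2/2).$$
For $r\le1$, squaring shows that $1+r^2/2\le(1+r)\sqrt{1-r^2/4}$. Hence $ka(3+1/r)\ge1$, and we let $a\downarrow\delta$. □

Repeating a sheet shows that the proposition also applies to fewer than $k$ tubes.

### C.2 PROOF OF THEOREM 2.1

As in [1, Lemma C.1], every representation satisfies
$$d_{\mathrm H}\Bigl(\bigcup_j\mathcal M_j,\ \operatorname{supp}Q\Bigr)\le\xi_0 .$$
Indeed, $Y$ is almost surely within $\xi_0$ of the union. Conversely, for $x\in\mathcal M_j$ and $s>0$, the event $\|X-x\|<s$ has positive probability, so $Q(\mathbb B(x,s+\xi_0))>0$.

Two representations of $Q$ therefore satisfy
$$\bigcup_j\mathcal M_j\subset\bigcup_j(\mathcal M'_j)^\delta,\qquad\delta:=2\xi_0, \tag{4}$$
and the same inclusion holds with their roles exchanged.

(a) If $d_{\max}>d'_{\max}$, apply Proposition C.1(a) to a sheet of dimension $d_{\max}$. Since $\delta=\rho$, its conclusion contradicts (1).

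(b) Here $k\delta\le1/6$. Let $x_0\in\mathcal M_j$ with $d_j\ge q$, and take any $r\in(2k\delta,1]$. Then $k\delta(3+1/r)<1$. By Proposition C.1(b), some $x\in\mathcal M_j\cap\mathbb B(x_0,r)$ is farther than $\delta$ from every primed sheet of dimension below $q$.

By (4), this point is within $\delta$ of $\mathcal S'_q$. Letting $r\downarrow2k\delta$ gives
$$\operatorname{dist}(x_0,\mathcal S'_q)\le(2k+1)\delta\le6k\xi_0.$$
Exchanging the representations completes the proof. □

### C.3 PROOF OF THEOREM 2.2

**Step 1: The sheets.** First let $d=1$. Choose $1<b\le2k\xi_0$ and a large integer $p$, and put $R=b\sqrt{1+p^2}/\pi$. The flat torus $\mathbb T=\mathbb S^1(R)\times\mathbb S^1(R)\subset\mathbb R^4$ has reach $R$. It contains the closed geodesics
$$\Gamma_j=\{(\theta_1,\theta_2):\theta_1-p\theta_2\equiv2\pi j/k \pmod{2\pi}\},\qquad j=1,\dots,k.$$
Each is connected and has curvature at most $1/R$, which is below $\kappa$ for large $p$. In the universal cover of $\mathbb T$, each $\Gamma_j$ lifts to parallel lines at spacing $2b$. Together, the $k$ curves lift to lines at spacing $2b/k$.

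**Step 2: Their reach.** We check (G1) for $z,z'\in\Gamma_j$. It is immediate if $\|z-z'\|\ge2$. Otherwise, for large $p$, the distance $s$ between $z$ and $z'$ in $\mathbb T$ is less than $2b$. Nearest lifts then lie on the same line, so an arc of $\Gamma_j$ of length $s\le\frac\pi2\|z-z'\|$ joins the points. For $R\ge3$,
$$\|P_z^\perp(z'-z)\|\le s^2/(2R)\le\|z-z'\|^2/2 .$$

**Step 3: The common law.** Let $X$ be uniform on $\mathbb T$. Let $X'\in\Gamma_J$ be its nearest point on $\bigcup_j\Gamma_j$ in the flat metric, and set $Y=(X+X')/2$. Both $X$ and $X'$ are within $b/(2k)\le\xi_0$ of $Y$.

Translations along the lines extend to ambient rotations, preserve the construction, and act transitively on each $\Gamma_j$. Hence $X'$ is uniform on $\Gamma_j$ given $J=j$. This gives the two representations.

For normal noise, choose $1<b<2$ with $b\le k\xi_0$. Take $Y=X$, and let $X'$ be the Euclidean projection of $Y$ onto $\Gamma_J$. It is unique because $b/k<1$, and the same symmetry applies.

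For $d\ge2$, multiply all sheets by $\mathbb S^{d-1}(R)$ and append an independent uniform point of that sphere. The reach of a product is the smaller of the two reaches, and its curvature bound is the larger of the two bounds. □

**Regularity of homogeneous examples.** Suppose a sheet lies in a ball of radius $A$ in $\mathbb R^N$ and ambient isometries act transitively on it. It is covered by $(1+2A/s)^N$ balls of radius $s$ centered on it. Its uniform law therefore satisfies
$$\mu(\mathbb B(x,s))\ge(1+2A/s)^{-N}. \tag{5}$$
When $\xi_0=1/k$ and $\kappa=1$, we may take $b=3/2$ and $p$ an absolute constant. By (5), both representations above are then $Cd$-regular.

### C.4 PROOF OF THEOREM 2.3

(a) Suppose the top dimensions differ by at least $m$. By (4), some sheet $\mathcal M$ is covered by at most $k$ tubes $\mathcal N_j^\delta$, with $\delta=2\xi_0$ and $\dim\mathcal N_j\le\dim\mathcal M-m$. Put $r=1/48$. The hypothesis gives $\delta\le r$.

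**Step 1: Each tube is thin in $m$ directions.** Fix $x_0\in\mathcal M$ and let $T=T_{x_0}\mathcal M$. By (G3), tangent projection has a $2$-Lipschitz inverse
$$g:\{v\in T:\|v\|\le r\}\to\mathcal M\cap\mathbb B(x_0,2r).$$
Let $B_j=g^{-1}(\mathcal N_j^\delta)$, and discard the indices for which it is empty. Choose $y_j\in\mathcal N_j\cap\mathbb B(x_0,3r)$. Counting dimensions, we can choose an $m$-dimensional subspace $E_j\subset T$ normal to $\mathcal N_j$ at $y_j$.

Suppose $v\ne v'$ lie in $B_j$ and $e:=(v-v')/\|v-v'\|$ belongs to $E_j$. Take $z,z'\in\mathcal N_j$ within $\delta$ of $g(v),g(v')$. Both lie in $\mathbb B(y_j,1/8)$, so (G3) gives $|\langle z-z',e\rangle|\le\|z-z'\|/4$. Therefore
$$\|v-v'\|=\langle g(v)-g(v'),e\rangle\le2\delta+\tfrac14\bigl(2\|v-v'\|+2\delta\bigr),$$
and hence $\|v-v'\|\le5\delta$.

**Step 2: A random point.** Let the $V_j$ be independent and uniform on the centered balls of radius $a=r/\sqrt{2k}$ in $E_j$. Put $V=\sum_jV_j$. Then $\mathbb E\|V\|^2\le r^2/2$, so $\|V\|\le r$ with probability at least $1/2$.

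Conditioning on the other summands and using Step 1 gives $\mathbb P(V\in B_j)\le(5\delta/a)^m$. Since the $B_j$ cover the ball, $k(5\delta/a)^m\ge1/2$. This means $\delta\ge(2k)^{-1/2-1/m}/240$, contrary to the hypothesis. The last assertion of (a) follows by taking $m=\lceil\log_2(2k)\rceil$.

(b) Let $Y$ be uniform on the unit sphere of $(\mathbb R^m)^k$, which is a noiseless representation of dimension $km-1$. Let $J$ index the block of $Y$ with the smallest norm. Obtain $X$ by setting that block to zero and normalizing. Then
$$\|Y-X\|^2\le2-2\sqrt{1-1/k}\le2/k.$$
Given $J=j$, the support of $X$ contains every unit vector whose only zero block is the $j$th. It is therefore a great subsphere of dimension $km-1-m$, which is a sheet. □

## D ESTIMATION OF THE WINDOWED LOSS

*Proof of Proposition 3.1.* Define $\widehat I$ as $I$ with $\widehat m$ in place of $m$.

**Step 1: Learning error.** Let $B$ be a standard Brownian motion independent of $Y$, and put $Z_t=tY+B_t$. With $t=\sigma^{-2}$, the pair $(Y,Z_t/t)$ has the law of $(Y,W_\sigma)$, and $\sigma^{-3}d\sigma$ corresponds to $dt/2$. Since $Z_t$ is sufficient for $Y$,
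$$M_t:=\mathbb E[Y\mid Z_s,\ s\le t]=m_\sigma(Z_t/t).$$
The innovation process $\widetilde B_t=Z_t-\int_0^tM_s\,ds$ is a Brownian motion in the filtration of $Z$ [15, Chapter 7].

Put $e_t=(\widehat m_\sigma-m_\sigma)(Z_t/t)$. Integrating over $t\in[\sigma_+^{-2},\sigma_-^{-2}]$, define
$$\Xi:=\int\langle e_t,d\widetilde B_t\rangle=\int\langle e_t,Y-M_t\rangle\,dt+\int\langle e_t,dB_t\rangle .$$
Itô's isometry gives $\mathbb E\Xi^2=2\mathcal E$, and the last integral has mean zero given $Y$. Expanding $\|e_t+M_t-Y\|^2$ yields
$$\widehat I(Y)-I(Y)=\mathbb E\Bigl[\tfrac12\int\|e_t\|^2dt-\Xi\ \Big|\ Y\Bigr].$$
Consequently,
$$\mathbb E|\widehat I(Y)-I(Y)|\le\mathcal E+\sqrt{2\mathcal E}. \tag{6}$$

**Step 2: A fourth moment.** By regularity, a maximal $\sigma$-separated subset of a sheet has at most $(2/\sigma)^H$ points. Let $\mathcal A$ be the union of such subsets over the sheets, and let $\zeta$ be the point of $\mathcal A$ nearest to $W_\sigma$.

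Given $Y$, choose $y_0\in\mathcal A$ within $2\sigma$ of $Y$. The definition of $\zeta$ gives $\|\zeta-y_0\|^2\le2\langle\zeta-y_0,W_\sigma-y_0\rangle$. Hence
$$\|\zeta-y_0\|\le4\sigma+2\sigma\max_{z\in\mathcal A\setminus\{y_0\}}\frac{|\langle G,z-y_0\rangle|}{\|z-y_0\|}.$$
The Gaussian maximum has $L^4$ norm at most $C\sqrt{1+\log|\mathcal A|}$. Since $\zeta$ is a function of $W_\sigma$, conditional Jensen gives $\|Y-m_\sigma(W_\sigma)\|_{L^4}\le2\|Y-\zeta\|_{L^4}$. Using $\log k\le L\le\log(1/\sigma_-)$, we obtain
$$\|Y-m_\sigma(W_\sigma)\|_{L^4}^2\le C\sigma^2H\log(1/\sigma_-). \tag{7}$$

**Step 3: Sampling error.** Given $Y$, the quantity $L\bar\ell_n(Y)$ averages $n$ independent copies of a variable with mean $\widehat I(Y)$. Write that variable as $V_1+V_2+V_3$, where
$$V_1=L\|m_\sigma-Y\|^2/\sigma^2,\qquad V_3=L\|\widehat m_\sigma-m_\sigma\|^2/\sigma^2,\qquad |V_2|\le2\sqrt{V_1V_3}.$$
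Since $\mathbb EV_3=\mathcal E$, the centered average of $V_3$ has $L^1$ norm at most $2\mathcal E$.

By (7), $\|V_1\|_{L^2}\le\Lambda:=CH\log^2(1/\sigma_-)$. Hölder's inequality then gives $\|V_2\|_{L^{4/3}}\le2\sqrt{\Lambda\mathcal E}\le2\Lambda$.

For independent centered variables, $\mathbb E|\sum_i U_i|^{4/3}\le2\sum_i\mathbb E|U_i|^{4/3}$ [23]. Applying this conditionally on $Y$ bounds the centered average of $V_1+V_2$ by $C\Lambda n^{-1/4}$ in $L^{4/3}$. Adding (6) completes the proof. □

## E RECOVERY AND SHARPNESS

### E.1 ONE SHEET

Let $Q_j=\mathcal L(Y\mid J=j)$, and let $q_{j,\sigma}$ be its Gaussian-smoothed density.

**Lemma E.1** (Code length on one sheet). *In an $H$-regular representation, let $x\in\mathcal M_j$, $\|y-x\|\le\xi_0$, and $\sqrt H\xi_0\le\sigma\le c/H^2$. Then*
$$\Bigl|K_{Q_j}(y,\sigma)+\log f_j(x)+\frac{d_j}2\log(2\pi e\sigma^2)\Bigr|\le C .$$

*Proof.* Drop the index $j$. Let $(X',\xi')$ have the law of $(X,\xi)$ given $J=j$, and put $\Delta=X'+\xi'-y$. Then $K_{Q_j}(y,\sigma)=-\mathbb E\log Z(G)$, where
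$$Z(G):=\mathbb E_\Delta\exp\Bigl(\frac{\langle G,\Delta\rangle}\sigma-\frac{\|\Delta\|^2}{2\sigma^2}\Bigr).$$
With $Z_0:=f(x)(2\pi\sigma^2)^{d/2}$, we must show that $\mathbb E\log Z=\log Z_0+d/2+O(1)$.

**Step 1: Local coordinates.** Put
$$t=4\sqrt{H\log(1/\sigma)},\qquad R=4t\sigma,\qquad U=\mathcal M\cap\mathbb B(x,R),\qquad g=P_xG.$$
For $c$ small, we have $R\le1/4$, $HR\le1$, $R^2\le\sigma$, and $t\ge4\sqrt d$.

Let $v=P_x(X'-x)$. By (G3) and regularity, the law of $v$ restricted to $\{X'\in U\}$ has density at most $Cf(x)$. On $\{\|v\|\le R/2\}$, that density is at least $cf(x)$.

On $\{X'\in U\}$, (G1) gives $\|P_x^\perp\Delta\|\le R^2/2+2\xi_0\le3\sigma$. Also $P_x\Delta=v+b$ with $d\|b\|^2\le4d\xi_0^2\le4\sigma^2$. By Young's inequality, every vector $u$ satisfies
$$\bigl(1-\tfrac1{2d}\bigr)\|u\|^2-8\sigma^2\le\|u+b\|^2\le\bigl(1+\tfrac1d\bigr)\|u\|^2+8\sigma^2. \tag{8}$$

**Step 2: Lower bound.** The function $\log Z$ is convex, so averaging over $P_x^\perp G$ gives $\mathbb E\log Z(G)\ge\mathbb E\log Z(g)$. Restrict the expectation defining $Z(g)$ to $\{X'\in U\}$, complete the square, and apply (8) with $u=v-\sigma g$. This gives
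$$Z(g)\ge c\,e^{\|g\|^2/2}Z_0\,p(g),\qquad p(g):=\mathbb P\bigl\{\|g+(1+1/d)^{-1/2}g'\|\le2t\ \big|\ g\bigr\},$$
where $g'$ is an independent copy of $g$.

If $\|g\|\le t$, then $p(g)\ge1/2$. Shifting a symmetric set by $u$ multiplies its standard Gaussian measure by at least $e^{-\|u\|^2/2}$, so $p(g)\ge\frac12e^{-\|g\|^2}$ for every $g$.

Since $\mathbb P(\|g\|>t)\le2^{d/2}e^{-t^2/4}\le e^{-3d}$, Cauchy–Schwarz gives
$$\mathbb E\bigl[\|g\|^2;\ \|g\|>t\bigr]\le\sqrt3\,d\,e^{-3d/2}\le1 .$$
Thus $\mathbb E\log Z\ge\log Z_0+d/2-C$.

**Step 3: The near contribution.** Split $Z=Z_{\rm near}+Z_{\rm far}$ according to whether $X'\in U$. Integrating over $P_x^\perp G$ and using (8),
$$e^{-\|g\|^2/2}\,\mathbb E[Z_{\rm near}\mid g]=\mathbb E_\Delta\Bigl[\mathbf 1_{\{X'\in U\}}e^{-\|v+b-\sigma g\|^2/(2\sigma^2)}\Bigr]\le CZ_0. \tag{9}$$

**Step 4: The far contribution.** By regularity, $\mathcal M\setminus U$ splits into at most $(2/\sigma)^H$ Borel cells of diameter at most $2\sigma$. For a cell $A$, let $e$ be the unit vector from $x$ toward one of its points. On $\{X'\in A\}$,
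$$\langle e,\Delta\rangle\ge R-2\sigma-2\xi_0\ge2t\sigma.$$
If $Z_A$ is the contribution of this cell, Cauchy–Schwarz gives
$$\bigl(\mathbb E\sqrt{Z_A}\bigr)^2\le\mathbb E\bigl[Z_Ae^{-t\langle G,e\rangle}\bigr]\ \mathbb Ee^{t\langle G,e\rangle}\le e^{-2t^2+t^2/2}\,e^{t^2/2}=\sigma^{16H}.$$

The density bound of Step 1 gives $\sigma^H\le\mu(\mathbb B(x,\sigma))\le CZ_0$, because a $d$-ball of radius $\sigma$ has volume at most $e^{1/2}(2\pi\sigma^2)^{d/2}$. Therefore
$$\mathbb E\sqrt{Z_{\rm far}/Z_0}\le C(2/\sigma)^H\sigma^{8H-H/2}\le C. \tag{10}$$

Finally, Jensen's inequality, (9), and (10) yield
$$\mathbb E\log Z-\tfrac d2-\log Z_0\le2\log\mathbb E\sqrt{Ze^{-\|g\|^2/2}/Z_0}\le C.\qquad\square$$

### E.2 INTERFERENCE BETWEEN SHEETS

Define
$$a_j(y,\sigma):=\mathbb E\log\frac{q_\sigma}{q_{j,\sigma}}(y+\sigma G),\qquad \beta:=a_J(Y,\sigma_+)-a_J(Y,\sigma_-).$$

**Lemma E.2** (Total interference). *For every $k$-sheet representation and every window, $\mathbb Ee^{\beta}\le k$ and $\mathbb Ee^{-\beta}\le1$.*

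*Proof.* Since $q_\sigma\ge w_jq_{j,\sigma}$, we have $a_j(y,\sigma_-)\ge\log w_j$. Given $J=j$, the variable $W_{\sigma_+}$ has density $q_{j,\sigma_+}$. Jensen's inequality therefore gives $\mathbb E[e^{a_j(Y,\sigma_+)}\mid J=j]\le1$. Hence $\mathbb Ee^\beta\le\sum_jw_j/w_j\le k$.

For the second bound, realize $W_{\sigma_+}$ as $W_{\sigma_-}$ plus an independent Gaussian with density $\varphi$. Jensen's inequality gives
$$\mathbb E[e^{-\beta}\mid J=j]\le\iint q_{j,\sigma_-}(u)\,\varphi(w-u)\,\frac{q_{\sigma_-}(u)}{q_{j,\sigma_-}(u)}\,\frac{q_{j,\sigma_+}(w)}{q_{\sigma_+}(w)}\,du\,dw .$$
Since $q_{\sigma_-}*\varphi=q_{\sigma_+}$, the integral equals $\int q_{j,\sigma_+}=1$. □

*Proof of Theorem 4.2.* We have $K_Q=K_{Q_j}-a_j$. Apply Lemma E.1 at both endpoints of the window, with $(x,y)=(X,Y)$. The density terms cancel, and (2) gives
$$|I(Y)-d_JL-\beta|\le C\quad\text{a.s.}$$

By Lemma E.2 and Markov's inequality, with probability at least $1-\eta/2$,
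$$-\log(4/\eta)\le\beta\le\log k+\log(4/\eta).$$
By Proposition 3.1 and the assumptions on $\mathcal E$ and $n$, we have $|L\bar\ell_n(Y)-I(Y)|\le1$ with probability at least $1-\eta/2$. On both events,
$$\bigl|L\bar\ell_n(Y)-\tfrac12\log k-d_JL\bigr|\le\tfrac12\log k+\log(4/\eta)+C'$$
for an absolute constant $C'$. The right side is below $L/2$ when $\sigma_+/\sigma_->16e^{2C'}k/\eta^2$. Rounding then returns $d_J$. □

### E.3 SHARPNESS OF THE WINDOW

For an integer $p\ge2$, put $s=2\pi/p$ and $k'=\min(k,p)$. Let $\nu$ be uniform on $\mathbb S^d$ and $\lambda$ uniform on $\mathbb S^1$. Let $\lambda^\theta$ be uniform on the points of $\mathbb S^1$ with angles $\theta,\theta+s,\dots,\theta+(k'-1)s$. In $\mathbb R^{d+3}\subset\mathbb R^D$, define
$$Q^\circ=\nu\otimes\lambda,\qquad Q^\theta=\nu\otimes\lambda^\theta .$$
The first law has one sheet of dimension $d+1$. The second has $k'$ sheets of dimension $d$. By (5), both are $3(d+3)$-regular. Averaging $Q^\theta$ over a uniform angle gives $Q^\circ$.

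*Proof of Theorem 4.1.* Take $p=\lceil2\pi/(\sigma_-\sqrt\varepsilon)\rceil$, so that $\sigma_-\sqrt\varepsilon/2\le s\le\sigma_-\sqrt\varepsilon$. Let $\widehat m$ be the optimal denoiser of $Q^\circ$.

**Step 1: Indistinguishability.** If the estimator returns $d+1$ with probability at most $1/2$ under $Q^\circ$, it fails on that law. Otherwise, by averaging, it returns $d+1$ with probability above $1/2$ under some $Q^\theta$, and it fails there. It remains to show that $\mathcal E(\widehat m)\le\varepsilon$ under every $Q^\theta$.

**Step 2: Excess loss as a loss of information.** Apply (2) to $Q^\circ$ and $Q^\theta$, subtract, and average over $y\sim Q^\theta$. By the orthogonality of conditional expectation,
$$\mathcal E(\widehat m)=F(\sigma_-)-F(\sigma_+),\qquad F(\sigma):=D_{\rm KL}\bigl(\lambda^\theta*\mathcal N(0,\sigma^2I_2)\,\big\|\,\lambda*\mathcal N(0,\sigma^2I_2)\bigr).$$
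By rotational symmetry, $F(\sigma)$ is the mutual information $\mathrm I(\Theta;W)$. Here $\Theta$ is a uniform angle, and $W$ is a draw from $\lambda^\Theta$ plus planar Gaussian noise of level $\sigma$.

**Step 3: The fine scale.** Write $\Theta=s(A+V)$, with $A$ uniform on $\{0,\dots,p-1\}$ and $V$ uniform on $[0,1)$. Data processing gives $\mathrm I(A;W\mid V)\le\log(p/k')$.

Changing $V$ moves each atom by at most $s$. Convexity of relative entropy therefore gives $\mathrm I(V;W)\le s^2/(2\sigma^2)$. Thus
$$F(\sigma_-)\le\log(p/k')+\varepsilon/2 .$$
If $k'=p$, this finishes the proof.

**Step 4: The coarse scale.** Suppose $k'=k<p$, and let $\sigma=\sigma_+$. Then $\arg W=\Theta+sU+\zeta$, where $\Theta$, $U$, and $\zeta$ are independent and $U$ is uniform on $\{0,\dots,k-1\}$. The angular error satisfies $|\zeta|\le\pi\sigma\|G_2\|$ for a standard planar Gaussian $G_2$. Writing $\mathrm h$ for differential entropy on the circle,
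$$F(\sigma)\ge\mathrm I(\Theta;\arg W)=\log2\pi-\mathrm h(sU+\zeta).$$

Let $\mathcal I$ be the arc $[0,ks]$. Given $\zeta$, at most $|\zeta|/s+1$ values of $U$ place $sU+\zeta$ outside $\mathcal I$, each at distance at most $|\zeta|$. Since $s\le\sigma$,
$$\mathbb E\operatorname{dist}(sU+\zeta,\mathcal I)\le C\sigma^2/(ks).$$
Entropy is at most the cross-entropy against the density proportional to $e^{-\operatorname{dist}(\cdot,\mathcal I)/\sigma}$. Hence
$$\mathrm h(sU+\zeta)\le\log(ks+2\sigma)+C\sigma/(ks),$$
which gives $F(\sigma_+)\ge\log(p/k)-C\sigma_+/(ks)$. Combining the two scales,
$$\mathcal E(\widehat m)\le\frac\varepsilon2+\frac{C\sigma_+}{k\sigma_-\sqrt\varepsilon}\le\varepsilon$$
when $c$ is small enough. □

*Proof of Proposition 4.1.* Let $\alpha=\sigma_+/(k\sigma_-)\to0$. Use $Q^\theta$ with $\theta=0$ and $p=\lceil2\pi/(\sigma_-\sqrt\alpha)\rceil$. Then $s/\sigma_-\to0$ and $k's/\sigma_+\to\infty$. In particular, the distance from the query atom to the ends of the arc, divided by $\sigma_+$, tends to infinity in probability.

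Differentiating the Gaussian convolution gives $-\sigma^2\nabla^2\log q_\sigma(y)=I_D-\Sigma/\sigma^2$, where $\Sigma=\operatorname{Cov}(Y\mid W_\sigma=y)$. This covariance splits over the two factors. On the sphere factor, $\Sigma/\sigma^2$ tends to the tangent projector as $\sigma\to0$, by Laplace's method.

On the circle factor, the atom at angular offset $\sigma u\in[-\pi,\pi]$ has weight
$$\exp\bigl(-2\sin^2(\sigma u/2)/\sigma^2\bigr).$$
This tends to $e^{-u^2/2}$ and is at most $e^{-2u^2/\pi^2}$. The offsets $u$ have mesh $s/\sigma\to0$ and exhaust $\mathbb R$. Convergence of the corresponding Riemann sums shows that this block tends to the rank-one tangent projector, uniformly over the window.

The normalized negative Hessian therefore approaches a projector with kernel of dimension $d+1$. Continuity of the filter completes the proof. □
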